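# A LIMIT OF THE POLYHEDRAL APPROACH FOR THE EQUITABLE COLORING OF RANDOM GRAPHS

Claude

*Autonomous unpublished manuscript*

**Keywords:** equitable graph coloring, Branch & Cut, random graphs, sum-of-squares hierarchy.

**Abstract.** Exact algorithms for equitable coloring combine branching with convex relaxations, and they are often tested on random graphs. We consider algorithms that branch on the color class of one vertex or of one color, and that prune with the sum-of-squares hierarchy of the formulation by color classes. Its first level already implies every clique inequality.

Fix $0<p\le 1-1/e$ and $0<\varepsilon<1$. We prove that, with probability tending to one, such an algorithm needs at least $2^{n^{1-\varepsilon}}$ nodes to determine the equitable chromatic number of $G(n,p)$, even if it solves level $n^{1-\varepsilon}$ at every node. The exponent 1 is best possible. The same holds for the ordinary chromatic number and, with a smaller exponent, for every fixed $0<p<1-e^{-2}$.

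The main tool is a sum-of-squares lower bound for perfect matchings in weighted hypergraphs of polylogarithmic uniformity, with small codegrees and strong spectral expansion.

## 1 Introduction

A proper coloring of a graph $G=(V,E)$ with $n$ vertices is *equitable* when the sizes of its classes differ by at most one. We call it a *$k$-eqcol* if it has $k$ classes. The least possible $k$ is $\chi_{eq}(G)$, and $\chi_{eq}(G)\ge\chi(G)$.

Méndez-Díaz, Nasini and Severín model this problem with binary variables $x_{vj}$ (vertex $v$ has color $j$) and $w_j$ (color $j$ is used). They order the classes by size, so that class $j$ of a $k$-eqcol has exactly
$$t_k^j=\lceil (n-j+1)/k\rceil$$
vertices. They study the resulting polytope and find that clique cuts considerably shrink the search tree on small random graphs. Their aim is a Branch & Cut algorithm. This raises the question of whether stronger cuts of this kind can make such an algorithm efficient on random graphs.

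We answer the question negatively for a large family of cuts and branching rules, defined in Section 2.

**Theorem 1.** *Fix $0<p<1-e^{-2}$, let*
$$\beta=\min\Big\{1,\ \frac{2}{\ln(1/(1-p))}-1\Big\},$$
*and fix $0<\varepsilon<\beta$. Put $d=\lceil n^{\beta-\varepsilon}\rceil$. There is $c_0>0$ such that, with probability tending to one, $G=G(n,p)$ has a number $k\le\chi(G)-c_0n/\ln^2n$ with the following properties.*

1. *The level-$d$ relaxation for the $k$-eqcols of $G$ is feasible.*
2. *Every class-branching tree whose leaves all have infeasible level-$d$ relaxations has at least $2^d$ leaves.*

We have $\beta=1$ for $p\le1-1/e$. In particular, almost every graph requires sum-of-squares degree $n^{1-o(1)}$ to certify either $\chi_{eq}$ or $\chi$.

McDiarmid (1979) proved lower bounds for combinatorial enumeration schemes on dense random graphs. For sparse random graphs, there are exponential bounds for resolution (Beame et al., 2005) and polynomial calculus (Conneryd et al., 2023). Dash (2005) gave worst-case bounds for branch-and-cut.

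The closest work is that of Kothari and Manohar (2021). For $G(n,1/2)$ and $k=n^{1/2+\varepsilon}$, they prove a sum-of-squares degree bound $\Omega(\varepsilon^2\log n)$; see also Potechin and Xu (2025). They also show that degree $O(\log n)$ certifies $\chi$ up to a constant factor. Theorem 1 concerns the last $n/\ln^2n$ colors, where the required degree becomes almost linear. As far as we know, no superlogarithmic bound was known for these graphs. Our bound also holds with exact assignment equations and exact class sizes.

Lower bounds for perfect matchings in graphs were obtained from parity obstructions by Grigoriev (2001a) and by Austrin and Risse (2022). Our construction does not use parity. It is in the spirit of pseudo-calibration (Barak et al., 2019), and it borrows the following ideas:

- the polymer equations of Gruber and Kunz (1971);
- spanning trees with many leaves (Kleitman and West, 1991);
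- harmonic polynomials (Grigoriev, 2001b);
- the local spectral method of Garland (1973);
- the correction of approximate moments by projection (Ghosh et al., 2020).

The density $1-e^{-2}$ also appears in the estimate of $\chi(G(n,p))$ by Heckel (2018).

## 2 Modelling colorings by their classes

Fix $k$. The vertices and the colors $1,\dots,k$ form a set $X$ of *points*. A *block* is a set $S\cup\{j\}$, where $S$ is a stable set of size $t_k^j$. A *matching* $M$ is a set of disjoint blocks, and $X(M)$ is the set of points it covers. Thus the $k$-eqcols are the matchings that cover $X$.

We take a variable $y_e$ for each block, with the rules $y_e^2=y_e$ and $y_ey_{e'}=0$ for distinct intersecting blocks. Every polynomial then has a unique expression $f=\sum_Mf(M)y_M$, where $y_M=\prod_{e\in M}y_e$. Put $\ell_v=\sum_{e\ni v}y_e$.

The *level-$d$ relaxation* asks for a linear functional $\Lambda$ on the polynomials of degree at most $2d$ such that

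- $\Lambda(1)=1$;
- $\Lambda(f^2)\ge0$ whenever $\deg f\le d$;
- $\Lambda(f(\ell_v-1))=0$ whenever $v\in X$ and $\deg f<2d$.

Set $x_{vj}=\sum_{e\ni v,j}y_e$, and set $w_j=1$ exactly for $j\le k$. Then $\Lambda$ solves the sum-of-squares relaxation of degree $2d$ of the original formulation. That hierarchy dominates those of Sherali–Adams and Lovász–Schrijver (Laurent, 2003).

Moreover, for any $d$ colors, the numbers $\Lambda(y_{e_1}\cdots y_{e_d})$ form a probability distribution on the disjoint blocks of those colors. So every inequality valid for the partial colorings by $d$ given colors is satisfied. Level 1 already implies all clique and rank inequalities, as well as the column generation bound of Mehrotra and Trick (1996).

A node of a *class-branching tree* chooses a point $v$ and any family $\mathcal F$ of blocks containing $v$. Its two children impose
$$\sum_{e\in\mathcal F}y_e=0\qquad\text{and}\qquad\sum_{e\in\mathcal F}y_e=1.$$
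At a leaf, these equations are added to the relaxation in the same way as the equations $\ell_v=1$. This covers branching on $x_{vj}$, on a column $y_e$, and on whether two vertices share a color. Branching on $w_j$ has no effect once $k$ is fixed.

The definitions make sense for any family of blocks. The following is our main tool. We write $J$ for the all-ones matrix, and the norm of a matrix is its spectral norm.

**Theorem 2.** *Fix $0<\varepsilon<\alpha\le1$ and $c>0$. Let $n=sk$ be sufficiently large, with $2\le s\le\ln^2n$. Let $H$ be a family of $s$-subsets of an $n$-set $V$, with weights $\omega_S\ge n^{-s}$. Put $P_{uv}=\sum_{S\ni u,v}\omega_S$ for $u\ne v$, and $P_{vv}=0$. Suppose that, for all $u,v\in V$,*
$$\sum_{S\ni v}\omega_S=1,\qquad P_{uv}\le\kappa:=n^{-\alpha},\qquad\Big\|P-\frac{s-1}nJ\Big\|\le n^{-c}.\tag{1}$$
*Take as blocks all sets $S\cup\{j\}$ with $S\in H$ and $1\le j\le k$. Then the relaxation of level $t=\lfloor n^{\alpha-\varepsilon}\rfloor$ has a solution with $\Lambda(y_M)>0$ for every matching of size at most $2t$.*

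From now on, $n$ is large and $L$ denotes a quantity of order $(\ln n)^{O(1)}$, which may change at each occurrence. Its exponent depends only on the fixed parameters.

**Lemma 3.** *Let $c>0$ be fixed and $2\le s\le\ln^2n$. Suppose that $Q$ is a symmetric $n\times n$ matrix with absolute row sums at most $L$, and that $\|Q-\frac{s-1}nJ\|\le n^{-c}$. Then $(I+Q)^{-1}$ has absolute row sums at most $L$.*

*Proof.* Put $F=Q-\frac{s-1}nJ$ and $Q_0=(I+\frac{s-1}nJ)^{-1}=I-\frac{s-1}{sn}J$. Then $(I+Q)^{-1}=\sum_i(-Q_0F)^iQ_0$. The $i$th term has absolute row sums at most $\min\{L^{i+1},n^{1/2-ci}\}$. Use the first bound for $i\le1/c$ and the second for larger $i$. ∎

## 3 Approximate moments

In Sections 3 and 4 we prove Theorem 2. We first construct a positive function $Z(W)$ that nearly satisfies the recurrence for the weighted number of perfect matchings of $H-W$.

Put
$$D=\lceil n^{\alpha-\varepsilon/2}\rceil,\qquad\theta=D\kappa,\qquad R=n^{\varepsilon/200},\qquad B=I-(I+P)^{-1}=(I+P)^{-1}P.$$
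By (1) and Lemma 3, we have $\|B\|\le1-1/s$ and $|B_{uv}|\le L\kappa$, and $B$ has absolute row sums at most $L$.

Take variables $z_v,g_v$ for $v\in V$. Define a linear functional $\langle\cdot\rangle$, multiplicative over distinct vertices, as follows. The value $\langle z_v^ag_v^b\rangle$ is the $b$th moment of a standard Gaussian if $a\le1$, and is zero if $a\ge2$. With $\eta_v=z_v-1$ and $\zeta_v=\eta_v+g_v$, we have
$$\langle\eta_v\rangle=\langle\zeta_v\rangle=\langle\zeta_v^2\rangle=0.\tag{2}$$
Write $z^W=\prod_{v\in W}z_v$, and similarly $\eta^T$. There are two kinds of *pieces*:

- For $S\in H$, the *hub* $\omega_S\sum_{T\subseteq S,\,|T|\ge3}\eta^T$ has support $S$ and mass $\omega_S$.
- For $(u,v)\in V^2$, the *link* $\frac12B_{uv}\zeta_u\zeta_v$ has support $\{u,v\}$ and mass $|B_{uv}|$. It is a *loop* if $u=v$.

The pieces containing a given vertex have total mass at most $L$. Those containing two given vertices have total mass at most $L\kappa$, and each loop has mass at most $L\kappa$.

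A *polymer* $\gamma$ is a nonempty multiset of pieces whose intersection graph is connected. Let $\gamma!$ be the product of the factorials of its multiplicities. For $W\subseteq V$, put
$$\phi_W(\gamma)=\frac1{\gamma!}\Big\langle z^W\prod_{\pi\in\gamma}\pi\Big\rangle.$$
This depends on $W$ only through $W\cap\operatorname{supp}\gamma$.

**Lemma 4.** *Let $v\in V$ and $1\le j\le D$. Summing over the polymers with $j$ members whose support contains $v$, we have*

1. $\sum_\gamma\max_W|\phi_W(\gamma)|\le L^j$;
2. $\sum_\gamma|\phi_W(\gamma)|\le(L\theta^{1/98})^j$ *for each $W$ with $|W|\le D$.*

*Proof.* Let $\bar\omega(\gamma)$ be the product of the masses divided by $\gamma!$. Let $d_u$ be the number of link ends at $u$.

A hub is $\omega_S$ times $z^S-1-\sum_u\eta_u-\sum_{u<u'}\eta_u\eta_{u'}$. In the variables $z$, this polynomial has coefficients of total absolute value $O(s^2)$. Also $|\langle z_u^a\zeta_u^b\rangle|\le C^b\sqrt{b!}$ for an absolute constant $C$. Hence
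$$|\phi_W(\gamma)|\le L^j\,\bar\omega(\gamma)\prod_u\sqrt{d_u!}.$$
By Cauchy–Schwarz, it suffices to prove
$$\sum_\gamma\bar\omega(\gamma)\prod_ud_u!\le L^j\qquad\text{and}\qquad\sum_{\gamma:\,\phi_W(\gamma)\ne0}\bar\omega(\gamma)\le(L\theta^{1/49})^j.\tag{3}$$

*First inequality.* Explore $\gamma$ from $v$, processing its vertices in breadth-first order. At a vertex $u$, reveal the $c_u$ members that contain $u$ and are not yet revealed. There are at most $\binom{sj+j}{j}\le L^j$ possible sequences $(c_u)$. We may sum over ordered batches if we replace $1/\gamma!$ by $\prod_u1/c_u!$.

When a link is revealed at $u$, call its other end its *head*. If $u$ receives $h_u$ heads, then $d_u\le c_u+h_u$, so $\prod d_u!\le4^j\prod c_u!\,h_u!$. The factors $c_u!$ cancel.

To account for $\prod h_u!$, multiply the mass of each link by one plus the number of earlier heads at its head. Given the past, the sum of these modified masses over the next member is at most $L+jL\kappa\le L$. This proves the first inequality.

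*Second inequality.* Suppose that $\phi_W(\gamma)\ne0$. A vertex of a member is *tied* if it belongs to $W$ or to another member. By (2):

- every hub has at least three tied vertices;
- both ends of a non-loop link are tied;
- no vertex outside $W$ lies in exactly two members, both of them non-loop links.

Label the members $1,\dots,j$. Take a spanning tree $T$ of their intersection graph with the largest possible number $\lambda$ of leaves, and root it at a member containing $v$. List the root first and then the other non-leaves in breadth-first order, breaking ties by label. Finish with the remaining leaves, by either increasing or decreasing label. This gives two orders.

A member is *closing* in an order if it is a loop, or if it has two vertices in the union of $W$, $\{v\}$ and the earlier supports. Choose the order with more closing members, and let $b$ be their number. We claim that $j\le49b$.

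The last member is closing, so $b\ge1$ and we may assume $j\ge2$. A non-root leaf that is not a loop has a vertex in its parent and another tied vertex. So it is closing in at least one order. Thus $\lambda\le2b+1\le3b$.

Delete the root and the nodes of $T$-degree other than two. At most $2\lambda$ nodes are deleted, and at most $2\lambda$ paths remain. These contain at least $(j-14\lambda)/7$ disjoint paths $\pi_1,\dots,\pi_7$, numbered away from the root.

In such a path, each of $\pi_3,\pi_4,\pi_5$ has degree two in the intersection graph. Indeed, suppose that one of them, $x$, has a further neighbor $y$. Let $x,x_1,x_2$ begin the path of $T$ from $x$ to $y$. Then $T+xy-x_1x_2$ has more leaves than $T$.

Suppose now that none of $\pi_3,\pi_4,\pi_5$ is closing. Each of $\pi_3,\pi_4$ has only one vertex in $W$ or an earlier member, and shares only one vertex with its successor. So both are non-loop links. Their common vertex lies in no other member. It is not in $W$, since otherwise $\pi_3$ would be closing. This contradicts the third property above. Hence each of these paths contains a closing member, and $j\le7b+14\lambda\le49b$.

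Finally, write the second sum in (3) as $1/j!$ times a sum over labeled tuples. There are at most $j^{j-1}2^{j+1}$ choices of the rooted tree, the order and the set of closing labels. Fix them and sum over the members in that order.

Each member meets its parent, or contains $v$, so it contributes at most $L$. A closing member contributes at most $L\kappa(|W|+sj+1)\le L\theta$. Since $j^{j-1}/j!\le e^j$, the inequality follows. ∎

Define
$$Z_\tau(W)=\sum_\Gamma\prod_{\gamma\in\Gamma}\tau^{|\gamma|}\phi_W(\gamma),$$
where $\Gamma$ ranges over the families of polymers with disjoint supports, each having at most $D$ members. Write
$$\rho_W(Y)=\frac{Z_\tau(W\cup Y)}{Z_\tau(W)}=\sum_{j\ge0}\rho_W^{(j)}(Y)\,\tau^j.$$
Colors occurring in $W$ or $Y$ are ignored.

For a function $F$ of $W\subseteq X$, let $\|F\|_*$ be the infimum of $\sum_i2^{|Q_i|/s}\max|F_i|$ over the decompositions $F=\sum_iF_i$ in which $F_i$ depends only on $W\cap Q_i$. This norm is submultiplicative.

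**Lemma 5.** *Let $Y\subseteq V$.*

1. *If $|W\cup Y|\le D$, then $Z_\tau(W)\ne0$ for $|\tau|\le R$, and $\sum_j|\rho_W^{(j)}(Y)|R^j\le e^{2|Y|/s}$.*
2. *As a function of $W$, the coefficient $\rho_W^{(j)}(Y)$ has $*$-norm at most $e^{2|Y|/s}L^j$.*

*Proof.* For part 1, fix $W$, measure coefficients by their absolute value, and put $r=R$. For part 2, use the $*$-norm and put $r=1/L$ for a suitable $L$. By Lemma 4, in both cases the weights $\phi=\phi_W$ and $\phi=\phi_{W\cup Y}$ satisfy
$$\sum_{\gamma:\,v\in\operatorname{supp}\gamma,\ |\gamma|\le D}\|\phi(\gamma)\|\,(er)^{|\gamma|}\le\frac1{2s}\qquad\forall\,v\in V.\tag{4}$$
Give a power series $\sum F_j\tau^j$ the norm $\sum\|F_j\|r^j$.

Let $\sigma(U)$ be the part of the sum $Z_\tau(W)$ in which all polymers avoid $U$, divided by $Z_\tau(W)$. Then $\sigma(\varnothing)=1$ and, for $v\notin U$,
$$\sigma(U+v)=\sigma(U)-\sum_\gamma\tau^{|\gamma|}\phi_W(\gamma)\,\sigma(U\cup\operatorname{supp}\gamma),$$
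where $\gamma$ contains $v$ and avoids $U$. We use induction on the order at which the series are truncated, and then on $|U|$. Since $|\operatorname{supp}\gamma|\le s|\gamma|$, (4) gives $\|\sigma(U)\|\le e^{|U|/s}$. In part 1, the series $\sigma(V)=1/Z_\tau(W)$ therefore converges for $|\tau|\le R$.

Separating the polymers that meet $Y$ gives
$$\rho_W(Y)=\sum_\Gamma\sigma(Y\cup\operatorname{supp}\Gamma)\prod_{\gamma\in\Gamma}\tau^{|\gamma|}\phi_{W\cup Y}(\gamma),$$
where every member of $\Gamma$ meets $Y$. By (4), this has norm at most $e^{|Y|/s}e^{|Y|/(2s)}$. ∎

Unless stated otherwise, we now evaluate at $\tau=1$. The constant term of $\rho_W(Y)$ is 1, so
$$\rho_W(Y)=1+O(1/R)\qquad\text{if }|Y|\le s\text{ and }|W\cup Y|\le D.\tag{5}$$
In particular, $Z(W):=Z_1(W)/Z_1(\varnothing)$ is positive for $|W|\le D$.

For a block $e=S\cup\{j\}$, put $\omega_e=\omega_S/k$, and let $\omega^M=\prod_{e\in M}\omega_e$. The blocks through a point have total weight 1. Those through two points have total weight at most $2\kappa$, because (1) implies $1/k\le2\kappa$.

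For a matching of size $r\le2t$, define
$$\Lambda_0(y_M)=m(M)=\omega^M\,\frac{k^r}{k(k-1)\cdots(k-r+1)}\,Z(X(M)).$$
By (5), adding a block $e$ to $M$ multiplies $m(M)$ by a number between $\omega_e/2$ and $2\omega_e$. Put $\psi_{M,v}=y_M(\ell_v-1)$. This is zero when $v\in X(M)$.

**Proposition 6.** *If $|M|<2t$ and $v\in X$, then $|\Lambda_0(\psi_{M,v})|\le\delta\,m(M)$, where $\delta=e^{-D/(3s)}$.*

*Proof.* Let $h_3$ be the sum of the hubs. Then
$$\sum_S\omega_Sz^S=k+\sum_v\eta_v+\tfrac12\eta^TP\eta+h_3.\tag{6}$$
Let $\hat Z_\tau(W)=\langle z^W\exp(\tau\sum_\pi\pi)\rangle$, a formal series in $\tau$, where the sum is over all pieces. Expand the exponential and factor over connected components. This shows that $\hat Z_\tau(W)$ and $Z_\tau(W)$ agree through order $D$.

Integrating the Gaussian variables gives
$$\hat Z_\tau(W)=\det(I-\tau B)^{-1/2}\langle z^We^{\Phi}\rangle,\qquad\Phi=\tfrac12\eta^TP_\tau\eta+\tau h_3,$$
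where $P_\tau=\tau B(I-\tau B)^{-1}$. Note that $P_1=P$.

Every polynomial $F$ in $z$ satisfies $\langle F\rangle=\langle z_v(F+\partial F/\partial z_v)\rangle$, as one checks on monomials. Hence, for a vertex $v\notin W$,
$$\hat Z_\tau(W)=\sum_{Y\cap W=\varnothing}c_Y(\tau)\,\hat Z_\tau(W\cup Y),$$
where $c_Y(\tau)$ is the coefficient of $z^Y$ in $z_v(1+\partial\Phi/\partial z_v)$. Only sets with $|Y|\le s$ occur. By (6), $c_Y(1)$ equals $\omega_Y$ if $v\in Y\in H$, and is zero otherwise.

On the disc $|\tau|\le1+1/s$ we have $\|\tau B\|\le1-1/s^2$. So the $c_Y$ are analytic there, and $\sum_Y|c_Y|\le n^{O(1)}$.

Take $W=X(M)\cap V$. By Lemma 5, the function $1-\sum_{Y\cap W=\varnothing}c_Y(\tau)\rho_W(Y)$ is analytic and bounded by $n^{O(1)}$ on this disc. Its Taylor series vanishes through order $D$. The Schwarz lemma gives, at $\tau=1$,
$$\Big|\sum_{S\ni v,\ S\cap W=\varnothing}\omega_S\,\rho_W(S)-1\Big|\le n^{O(1)}(1+1/s)^{-D}\le\delta.$$
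For an uncovered vertex $v$, the expression inside the absolute value is $\Lambda_0(\psi_{M,v})/m(M)$. For an uncovered color, that ratio is the average of these expressions over the $s(k-|M|)$ uncovered vertices. ∎

## 4 A feasible point of the relaxation

Throughout this section, a coefficient indexed by a set that is not a matching is zero. A polynomial $h$ is *harmonic* if
$$\sum_{e\ni v}m(M+e)\,h(M+e)=0\qquad\text{for every matching }M\text{ and every }v\notin X(M).$$

**Proposition 7.** *If $h$ is harmonic and $\deg h\le t$, then $\Lambda_0(h^2)\ge\frac12\|h\|_m^2$, where $\|h\|_m^2=\sum_Mm(M)h(M)^2$.*

*Proof.* In the expansion of $h^2$, write two matchings as $C+A$ and $C+A'$, where $C$ is their common part. Put $a=|A|$ and $b=|A'|$. The terms with $a=b=0$ contribute $\|h\|_m^2$. We bound the remaining terms.

Fix $C$, and put $U=X(C)$ and $\nu(A)=m(C+A)/m(C)$. For sets of points $Y,Y'$ outside $U$, define the symmetric kernel
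$$K(Y,Y')=\mathbf 1_{Y\cap Y'=\varnothing}\,\frac{Z(U\cup Y\cup Y')\,Z(U)}{Z(U\cup Y)\,Z(U\cup Y')}=\mathbf 1_{Y\cap Y'=\varnothing}\,\frac{\rho_{U\cup Y'}(Y)}{\rho_U(Y)}.$$
The terms with given $C,a,b$ add up to
$$\xi\,m(C)\sum_{A,A'}\nu(A)h(C+A)\;\nu(A')h(C+A')\;K(X(A),X(A')).\tag{7}$$
Here $0<\xi\le2^b$ comes from the factor involving $k$ in $m$, and depends only on $|C|,a,b$.

For a function $F$ on the subsets of a block $e$, put
$$\Delta_eF=F(e)-\sum_{v\in e}F(\{v\})+sF(\varnothing).$$
Let $\Delta_A$ apply this operation to each block of $A$. The terms $F(\{v\})$ and $F(\varnothing)$ are annihilated by harmonicity when we sum over $e$ with the other blocks fixed. We may therefore replace $K$ in (7) by $\Delta_A\Delta_{A'}K$.

We claim that, for each $A$,
$$\sum_{|A'|=b}\nu(A')\,|\Delta_A\Delta_{A'}K|\le L^{a+b}\,b!\,\kappa^b.\tag{8}$$
The operation $\Delta_A$ combines evaluations at sets $Y\subseteq X(A)$, with coefficients of total absolute value $(2s+2)^a$. By (5), we have $\rho_U(Y)\ge2^{-a}$ and $\nu(A')\le2^b\omega^{A'}$. So it suffices to prove the bound in (8) for $\sum_{A'}\omega^{A'}|\Delta_{A'}F|$, where $Y$ is fixed and
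$$F(Y')=\mathbf 1_{Y\cap Y'=\varnothing}\sum_{j\ge0}\rho^{(j)}_{U\cup Y'}(Y).$$

Split the series at $j_0=\lceil400b/\varepsilon\rceil$. By Lemma 5(1), the part with $j\ge j_0$ is at most $L^an^{-2b}$ in absolute value. Since $\sum\omega^{A'}\le n^b$, it contributes at most $L^{a+b}\kappa^b$.

By Lemma 5(2), the part with $j<j_0$, including the indicator, has $*$-norm at most $L^{a+b}$. Consider a function $F_i$ that depends only on $Y'\cap Q$. Then $\Delta_{A'}F_i=0$ unless every block of $A'$ has at least two points in $Q$. The total weight of these $A'$ is at most
$$\frac{(|Q|^2\kappa)^b}{b!}\le L^b\,b!\,\kappa^b\,2^{|Q|/s},$$
where we used $x^{2b}\le(2b)!\,e^x$. Summing over a decomposition proves (8).

The symmetric bound holds with $A$ and $A'$ exchanged. By the Schur test, (7) has absolute value at most
$$L^{a+b}\sqrt{a!\,b!\,\kappa^{a+b}}\;m(C)\,N_a(C)\,N_b(C),\qquad N_a(C)^2=\sum_{|A|=a}\nu(A)h(C+A)^2.$$
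A matching of size at most $t$ has at most $t^a/a!$ subsets of size $a$. Thus $\sum_Cm(C)N_a(C)^2\le(t^a/a!)\|h\|_m^2$.

By Cauchy–Schwarz, all terms of type $(a,b)$ together contribute at most $(L\sqrt{t\kappa})^{a+b}\|h\|_m^2$. Since $t\kappa\le n^{-\varepsilon}$, the sum over $(a,b)\ne(0,0)$ is $o(1)\|h\|_m^2$. ∎

It remains to remove the errors in Proposition 6. Let $\mathcal I_r$ be the span of the $\psi_{M,v}$ with $|M|<r$. Put $\|f\|^2=\sum_M\omega^Mf(M)^2$.

**Proposition 8.** *Every $f\in\mathcal I_{2t}$ satisfies $|\Lambda_0(f)|\le\delta\,n^{O(t)}\|f\|$.*

*Proof.* Let $f\in\mathcal I_{r+1}$, with $r<2t$. Write
$$f=\sum_{|M|=r}\ \sum_{v\notin X(M)}g(M,v)\,\psi_{M,v}+f',\qquad f'\in\mathcal I_r.$$
Set $g(M,v)=0$ for covered $v$, and put $\|g\|^2=\sum\omega^Mg(M,v)^2$. We show that the representation can be chosen with $\|g\|\le2\|f\|$.

There are two families of identities. First, $\sum_{v\in V}\psi_{M,v}=s\sum_{j=1}^k\psi_{M,j}$. Second, for $|M'|=r-1$ and distinct $u,v\notin X(M')$,
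$$\sum_{e\ni u}\psi_{M'+e,v}-\sum_{e\ni v}\psi_{M'+e,u}=\psi_{M',v}-\psi_{M',u}\in\mathcal I_r.$$
After changing $f'$, we may take $g$ orthogonal to the coefficient vectors of these identities. This means that
$$\sum_{v\in V}g(M,v)=s\sum_{j=1}^kg(M,j),\tag{9}$$
and that $\Theta_{M'}(u,v):=\sum_{e\ni u}\omega_e\,g(M'+e,v)$ is symmetric in $u,v$.

Put $g_e(M)=\sum_{v\in e}g(M,v)$. The coefficient in $f$ of a matching $N$ of size $r+1$ is $\sum_{e\in N}g_e(N-e)$. Therefore
$$\|f\|^2\ge\sum_{|M|=r}\omega^M\!\!\sum_{e\cap X(M)=\varnothing}\!\!\omega_e\,g_e(M)^2+\sum_{|M'|=r-1}\omega^{M'}\!\!\sum_{e\cap e'=\varnothing}\!\!\omega_e\omega_{e'}\,g_e(M'+e')\,g_{e'}(M'+e),\tag{10}$$
where $e,e'$ avoid $X(M')$ in the second sum.

Let $g',g''$ be the restrictions of $g(M,\cdot)$ to the vertices and to the colors. Without the condition $e\cap X(M)=\varnothing$, the first inner sum would equal
$$g'^T(I+P)g'+|g''|^2+\frac2k\Big(\sum g'\Big)\Big(\sum g''\Big).$$
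By (1) and (9), this is at least $(1-n^{-c})\sum_vg(M,v)^2$. The blocks through an uncovered point that meet $X(M)$ have weight at most $Lr\kappa$. By Cauchy–Schwarz, restoring the condition costs at most $Lr\kappa\|g\|^2$ in total.

Without the condition $e\cap e'=\varnothing$, the second inner sum would equal $\sum_{u,v}\Theta_{M'}(u,v)\Theta_{M'}(v,u)\ge0$. The intersecting pairs contribute, in absolute value, at most
$$\sum_{e\cap e'\ne\varnothing}\omega_e\omega_{e'}\,g_e(M'+e')^2\le L\kappa\sum_{e'}\omega_{e'}\sum_vg(M'+e',v)^2.$$
Here we used that $g(M'+e',v)=0$ for $v\in e'$. Summing over $M'$ again gives at most $Lr\kappa\|g\|^2$.

Thus (10) yields $\|f\|^2\ge(1-o(1))\|g\|^2$. It follows that $\|f'\|\le n\|f\|$. By Proposition 6 and Cauchy–Schwarz, $|\Lambda_0(f-f')|\le\delta\,n^{O(t)}\|f\|$. Repeating the argument for $f'$ proves the result. ∎

*Proof of Theorem 2.* Let $\Pi$ be the orthogonal projection onto $\mathcal I_{2t}$ for the norm $\|\cdot\|$. Put $\Lambda_1=\Lambda_0-\Lambda_0\Pi$. Then $\Lambda_1$ vanishes on $\mathcal I_{2t}$, and
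$$|\Lambda_1(f)-\Lambda_0(f)|\le\delta\,n^{O(t)}\|f\|.$$

There are at most $e^{tL}$ matchings of size at most $2t$. For these, both $\omega^M$ and $m(M)$ lie between $e^{-tL}$ and $e^{tL}$. Also $\delta e^{tL}\to0$, because $D/t\ge n^{\varepsilon/2}$. Hence $\Lambda_1(y_M)>0$ for all of them.

Likewise $\|h^2\|\le e^{tL}\|h\|_m^2$ if $\deg h\le t$. So Proposition 7 gives $\Lambda_1(h^2)\ge0$ for harmonic $h$ of degree at most $t$.

In each positive degree, the harmonic polynomials are the orthogonal complement, for $\|\cdot\|_m$, of the leading parts of the $\psi_{M,v}$. By descending induction on the degree, every $f$ of degree at most $t$ differs from a harmonic $h$ of degree at most $t$ by an element of $\mathcal I_t$. Then $f^2-h^2\in\mathcal I_{2t}$, so $\Lambda_1(f^2)\ge0$. The functional $\Lambda=\Lambda_1/\Lambda_1(1)$ is the required solution. ∎

## 5 Random instances and conclusions

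We use two standard results.

- *Janson's inequality* (Janson et al., 2000, Theorem 2.14). Let $\mathcal N$ count the stable members of a fixed family of vertex sets, each of size at least two. Let $\bar\Delta$ be the expected number of ordered pairs of stable members, possibly equal, that share at least two vertices. Then $\Pr(\mathcal N\le\mathbb E\mathcal N-x)\le\exp(-x^2/(2\bar\Delta))$ for $x\ge0$. Also $\operatorname{Var}\mathcal N\le\bar\Delta$.
- *Grothendieck's factorization* (see Pisier, 2012). If $|x^TFy|\le K$ for all sign vectors $x,y$, there are probability vectors $\lambda,\lambda'$ such that $|x^TFy|\le2K(\sum\lambda_vx_v^2)^{1/2}(\sum\lambda'_vy_v^2)^{1/2}$ for all real $x,y$.

**Proposition 9.** *Let $p,\beta$ be as in Theorem 1, and fix $0<\alpha<\beta$. With probability tending to one, $G(n,p)$ contains $r$ disjoint stable sets of size $s-1$, for some $s=\Theta(\ln n)$ and $r=o(n/\ln^2n)$, such that:*

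1. *the number $n'$ of remaining vertices is divisible by $s$;*
2. *a weighted family of stable $s$-sets on those vertices satisfies the hypotheses of Theorem 2, with $n'$ in place of $n$ and some fixed $c>0$;*
3. *$k=n'/s+r$ is at most $\chi(G)-\Omega(n/\ln^2n)$.*

*Proof.* Put $q=1-p$ and fix $\alpha<\alpha'<\beta$. Let $s$ be the largest integer for which $\mu=\binom nsq^{\binom s2}\ge n^{1+\alpha'}$. Then $s\sim2\ln n/\ln(1/q)$ and $q^s=n^{-2+o(1)}$. Increasing $s$ by one multiplies $\mu$ by $n^{-1+o(1)}$, so $\mu\le n^{2+\alpha'+o(1)}$. Put $\mu_1=s\mu/n$. All random events below hold with probability tending to one.

*Overlaps.* For $N=\Theta(n)$ and $\sigma=s+O(1)$, let
$$u_i=\binom\sigma i\binom{N-i}{\sigma-i}q^{\binom\sigma2-\binom i2}.$$
Uniformly in $i$, we have $u_{i+1}/u_i=n^{-1+2i/s+o(1)}$. Multiplying these ratios gives $u_i\le u_2$ for $2\le i\le\sigma/2$, and $u_i\le u_\sigma=1$ for $i\ge\sigma/2$. Thus, if $u_0\ge n^{1+\alpha'-o(1)}$,
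$$\sum_{i\ge2}u_i\le u_0\,n^{-1-\alpha'+o(1)}.\tag{11}$$
Any family of $\sigma$-subsets of an $N$-set then has $\bar\Delta\le u_0^2\,n^{-1-\alpha'+o(1)}$.

Take first $N=\lceil(1-1/s)qn\rceil$ and $\sigma=s-2$, so that $u_0=\mu n^{o(1)}$. By Janson's inequality and a union bound, every $N$-set contains a stable $(s-2)$-set. Every vertex also has at least $qn-n^{2/3}$ non-neighbors. Consequently:

(∗) If $|U|\le n/\ln^2n$, every vertex outside $U$ lies in a stable $(s-1)$-set disjoint from $U$.

*Discrepancy.* Give weight $1/\mu_1$ to each stable $s$-set, and let $P^0$ be the matrix of pair weights. Its off-diagonal entries have mean $(s-1)/(n-1)$. Write $P^0(Y,Y')$ for the sum of the entries in $Y\times Y'$.

The quantity $\mu_1P^0(Y,Y')$ is a sum of at most $s^2$ counts of stable members of fixed families. Apply Janson's inequality, with $x=\mu n^{-\alpha'/3}$, to each family and to its complement. Apply Chebyshev's inequality to the total count. A union bound shows that every $P^0(Y,Y')$ is within $Ln^{1-\alpha'/3}$ of its mean.

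Discard each stable $s$-set that shares two or more vertices with more than $\frac12\mu_1n^{-\alpha}$ stable $s$-sets, itself included. By (11) and Markov's inequality, at most $\mu n^{(\alpha-\alpha')/2}$ sets are discarded. The new matrix $P^1$ has entries at most $\frac12n^{-\alpha}$. For some fixed $c>0$, the matrix $F=P^1-\frac{s-1}nJ$ satisfies
$$|x^TFy|\le n^{1-8c}\qquad\text{for all }x,y\in[-1,1]^V.$$

Let $U_0$ consist of the vertices with $|(F\mathbf 1)_v|>n^{-4c}$, together with those for which $\lambda_v$ or $\lambda_v'$ exceeds $n^{4c-1}$ in Grothendieck's factorization. Then $|U_0|\le3n^{1-4c}$, and the restriction of $F$ to $V\setminus U_0$ has norm at most $2n^{-4c}$. Let $U_1$ consist of $U_0$ and the vertices with $P^1(v,U_0)>n^{-c}$. Since $P^1(V,U_0)\le s|U_0|+n^{1-8c}$, we have $|U_1|\le Ln^{1-3c}$.

*The small classes.* Start with $U=\varnothing$. Call a vertex outside $U$ *bad* if it lies in $U_1$ or satisfies $P^1(v,U\setminus U_0)>n^{-c}$. While there is a bad vertex, or $s$ does not divide $n-|U|$, add to $U$ a stable $(s-1)$-set disjoint from it. Choose this set to contain a bad vertex whenever one exists. This is possible by (∗), provided that the process stops within $r_0=\lceil n^{1-2c}\rceil$ steps.

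Suppose that it makes $r_0$ steps. Among any $s$ consecutive steps, one starts with $s\mid n-|U|$. Hence at least $\lfloor r_0/s\rfloor$ distinct vertices were bad at some time.

For the final $U$, each such vertex outside $U_1$ satisfies $(F\mathbf 1_{U\setminus U_0})_v\ge\frac12n^{-c}$. By the spectral bound, there are at most $16n^{-6c}|U|$ of them. Adding $|U_1|$ gives at most $Ln^{1-3c}$ vertices, a contradiction. So the process stops after $r<r_0$ steps.

*Exact degrees.* Let $H$ be the family of undiscarded stable $s$-sets that avoid $U$, and let $P^2$ be its pair matrix. Each remaining vertex has lost weight at most $P^1(v,U)\le2n^{-c}$. Therefore its weighted degree is $d_v=1+O(n^{-c})$, and $\|P^2-\frac{s-1}{n'}J\|\le Ln^{-c}$.

By Lemma 3, the system $(\operatorname{diag}(d_v)+P^2)x=(1-d_v)_v$ has a solution with $\max|x_v|\le Ln^{-c}$. The weights
$$\omega_S=\frac1{\mu_1}\Big(1+\sum_{v\in S}x_v\Big)$$
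give every vertex degree exactly 1. They are at least $n^{-3}$, and they satisfy (1) with $n'$ and $c/2$.

*The gap.* Put $a=\frac12(2/\ln(1/q)-1-\alpha')>0$, $k_1=\lfloor n/(s-a)\rfloor$ and $x=n/k_1$. By convexity, the expected number of partitions into $k_1$ nonempty stable sets is at most
$$\frac{k_1^n}{k_1!}\,q^{k_1\binom x2}\le\exp\big(k_1(\varphi(x)-\ln k_1+1)\big),\qquad\varphi(x)=x\ln\frac nx+\binom x2\ln q.$$
We have $\varphi(s)=\ln\mu-s+o(\ln n)$, and $\varphi'=-(1+o(1))\ln n$ within bounded distance of $s$. Hence
$$\varphi(x)-\ln k_1+1\le\Big(1+\alpha'-\frac2{\ln(1/q)}+a+o(1)\Big)\ln n=(-a+o(1))\ln n.$$
So $\chi(G)>k_1$. On the other hand, $k=(n+r)/s\le n/s+n^{1-2c}$. This proves part 3. ∎

*Proof of Theorem 1.* Apply Proposition 9 with $\alpha=\beta-\varepsilon/2$. Give the last $r$ colors to the small stable sets. The class sizes $s$ and $s-1$ then agree with the numbers $t_k^j$.

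Apply Theorem 2, with $\varepsilon/4$, to the remaining vertices and colors. We obtain a solution $\Lambda$ of level at least $2d$. Substitute $y_e=1$ for the $r$ small blocks, and $y_e=0$ for every other block not arising from $H$. This turns $\Lambda$ into a solution for $G$ and proves part 1.

For part 2, consider a tree with fewer than $2^d$ leaves. Descend from the root while maintaining a matching $M$ of blocks arising from $H$, initially empty. Suppose that the current node is $(v,\mathcal F)$. If $v$ lies in a small block, follow the answer given by that block. Otherwise, consider the blocks $e\ni v$ arising from $H$ with $y_My_e\ne0$. There is at least one, because $\Lambda(y_M\ell_v)=\Lambda(y_M)>0$.

If they all give the same answer, follow it. If not, go to the child with fewer leaves and add to $M$ a block giving that answer. Each addition at least halves the number of leaves below the current node, so $|M|<d$ throughout.

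At the final leaf, let $g=0$ be any branching equation on the path. After the substitution, $y_Mg$ is either zero or $\psi_{M,v}$ for some $v$. Therefore
$$f\longmapsto\Lambda(y_Mf)/\Lambda(y_M)$$
satisfies all these equations. It is nonnegative on $f^2$ for $\deg f\le d$, since $y_Mf^2=(y_Mf)^2$. So the level-$d$ relaxation of this leaf is feasible. ∎

For $p\le1-1/e$, the exponents in Theorem 1 are best possible. Level $k$ decides whether a $k$-eqcol exists, and so does a tree with at most $k^n$ leaves that uses only level 1. Since the number $k$ in the theorem is below $\chi(G)$, and equitable solutions also satisfy the ordinary coloring constraints, the theorem applies to the ordinary chromatic number as well.

Theorem 1 does not cover branching on arbitrary integer disjunctions or Chvátal–Gomory cuts of unrestricted form. It also leaves open the densities $p\ge1-e^{-2}$. Within its range, cuts implied by level $n^{\beta-\varepsilon}$ cannot bring a class-branching algorithm below $2^{n^{\beta-\varepsilon}}$ nodes. These cuts include every inequality valid for the partial colorings by that many colors.

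## References

Austrin, P. and Risse, K.: 2022, Perfect matching in random graphs is as hard as Tseitin, *TheoretiCS* **1**.

Barak, B., Hopkins, S., Kelner, J., Kothari, P., Moitra, A. and Potechin, A.: 2019, A nearly tight sum-of-squares lower bound for the planted clique problem, *SIAM J. Comput.* **48**, 687–735.

Beame, P., Culberson, J., Mitchell, D. and Moore, C.: 2005, The resolution complexity of random graph $k$-colorability, *Discrete Appl. Math.* **153**, 25–47.

Conneryd, J., de Rezende, S., Nordström, J., Pang, S. and Risse, K.: 2023, Graph colouring is hard on average for polynomial calculus and Nullstellensatz, *Proceedings of FOCS*. arXiv:2503.17022.

Dash, S.: 2005, Exponential lower bounds on the lengths of some classes of branch-and-cut proofs, *Math. Oper. Res.* **30**, 678–700.

Garland, H.: 1973, $p$-adic curvature and the cohomology of discrete subgroups of $p$-adic groups, *Ann. of Math.* **97**, 375–423.

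Ghosh, M., Jeronimo, F., Jones, C., Potechin, A. and Rajendran, G.: 2020, Sum-of-squares lower bounds for Sherrington–Kirkpatrick via planted affine planes, *Proceedings of FOCS*.

Grigoriev, D.: 2001a, Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity, *Theoret. Comput. Sci.* **259**, 613–622.

Grigoriev, D.: 2001b, Complexity of Positivstellensatz proofs for the knapsack, *Comput. Complexity* **10**, 139–154.

Gruber, C. and Kunz, H.: 1971, General properties of polymer systems, *Comm. Math. Phys.* **22**, 133–161.

Heckel, A.: 2018, The chromatic number of dense random graphs, *Random Structures Algorithms* **53**, 140–182.

Janson, S., Łuczak, T. and Ruciński, A.: 2000, *Random Graphs*, Wiley.

Kleitman, D. and West, D.: 1991, Spanning trees with many leaves, *SIAM J. Discrete Math.* **4**, 99–106.

Kothari, P. and Manohar, P.: 2021, A stress-free sum-of-squares lower bound for coloring, arXiv:2105.07517.

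Laurent, M.: 2003, A comparison of the Sherali–Adams, Lovász–Schrijver, and Lasserre relaxations for 0–1 programming, *Math. Oper. Res.* **28**, 470–496.

McDiarmid, C.: 1979, Determining the chromatic number of a graph, *SIAM J. Comput.* **8**, 1–14.

Mehrotra, A. and Trick, M.: 1996, A column generation approach for graph coloring, *INFORMS J. Comput.* **8**, 344–354.

Méndez-Díaz, I., Nasini, G. and Severín, D.: A polyhedral approach for the graph equitable coloring problem.

Pisier, G.: 2012, Grothendieck's theorem, past and present, *Bull. Amer. Math. Soc.* **49**, 237–323.

Potechin, A. and Xu, J.: 2025, Sum-of-squares lower bounds for coloring random graphs, *Proceedings of STOC*.
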